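# The Price of Differencing in Long-Run Variance Estimation with Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-based estimators of the long-run error variance $\sigma^2$ guard against an unknown trend by using differences of small order. We determine what this protection costs when the errors form a Gaussian AR($p$) process. Let $V$ be the efficiency bound for $\log\sigma^2$ in the absence of a trend. The smallest asymptotic variance attainable from differences of order at most $K$ is $V+V^2/\{4(K-p)\}$. It is attained by a causal Yule–Walker fit which needs no pilot estimator. We also derive the exact frontier between variance and sensitivity to the trend over all estimators. It shows that some loss of efficiency is unavoidable, and that for large $K$ our loss is about $1.2$ times the smallest possible one. Finally, we show that the usual BIC is inconsistent for existing difference-based fits, and we give a consistent replacement.

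## 1 Introduction

To decide whether a time series has a trend, one must know how much apparent trend the noise can produce by itself. In the model
$$Y_t=m_t+\varepsilon_t,\qquad 1\le t\le T, \tag{1.1}$$
this is measured by the long-run variance $\sigma^2=\sum_j\mathrm{Cov}(\varepsilon_0,\varepsilon_j)$. Since the trend $m$ is unknown, $\sigma^2$ is often estimated from the differences $\Delta_jY_t=Y_t-Y_{t-j}$. Small orders $j$ remove the trend well, but they also discard information on the errors.

Khismatullina and Vogt (2020), henceforth KV, face this conflict when calibrating their multiscale test under AR($p$) errors. They compute a pilot estimator from differences of diverging order and refine it with differences of small order. They accept a larger asymptotic variance in return for stability and a smaller bias. Their construction raises two questions. How accurately can $\sigma^2$ be estimated if no difference of order larger than $K$ is used, not even in a pilot? And is a loss of efficiency a defect of differencing, or must every trend-resistant estimator accept it?

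We answer both questions. For Gaussian errors, the smallest asymptotic variance for $\log\sigma^2$ attainable with orders up to $K>p$ is
$$V_K=V+\frac{V^2}{4(K-p)}, \tag{1.2}$$
where $V$ is the bound for observed errors. The reason is that differencing destroys exactly one number, the variance of $\varepsilon_t$. To first order, an error in this number shifts all partial autocorrelations beyond lag $p$ by the same amount. Our estimator, constructed in Section 3, recovers the number by making these partial autocorrelations sum to zero.

In Section 4, we prove that (1.2) cannot be improved. We then drop every restriction on the form of the estimator and find the smallest variance compatible with a given sensitivity to the trend. We also show that no efficient estimator is $\sqrt T$-consistent for all trends with Lipschitz constant $o(T^{3/4})$. Our estimator has the same limit law for all of them.

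For independent errors, Hall, Kay and Titterington (1990) showed that the best difference sequence of order $K$ inflates the Gaussian variance by the factor $1+1/(2K)$. This is the case $p=0$, $V=2$ of (1.2), although our bound covers a larger class of estimators. Chan (2022) carried their sequences over to kernel estimators of $\sigma^2$ with diverging lags. Rates at which an unknown mean affects variance estimation under independence were obtained by Hall and Marron (1990) and Wang, Brown, Cai and Levine (2008).

For autoregressive errors, efficient residual-based estimators under fixed smooth trends are given in Truong (1991) and Shao and Yang (2011). Hall and Van Keilegom (2003) estimate the missing variance from long differences and then solve the Yule–Walker equations. We keep their second step and replace the first. Closest to our estimator is that of Gallagher, Killick, Lund and Shi (2022), which corresponds to $K=p+1$; for $p=1$ see also Phillips and Han (2008). By (1.2), this choice multiplies the variance by $1+V/4$. To our knowledge, no efficiency bound for short differences and no frontier over all estimators was known for autoregressive errors.

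Section 5 treats the choice of $p$, and Section 6 evaluates (1.2) for the temperature example of KV. All proofs are in the Supplement.

## 2 The model

We observe (1.1), where $m\in\mathbb R^T$ is deterministic and may change with $T$. Its roughness is
$$\rho_T(m)=\frac1T\sum_{t=2}^T(m_t-m_{t-1})^2 .$$
If $m_t=m(t/T)$ for a function with Lipschitz constant $B$, then $\rho_T(m)\le B^2/T^2$. We assume (C1) throughout, and (C2) only in Section 4.

- **(C1)** $\{\varepsilon_t\}$ is the stationary solution of $\varepsilon_t=\sum_{j=1}^pa_j\varepsilon_{t-j}+\eta_t$, where $A(z)=1-\sum_ja_jz^j$ has no zero in $|z|\le1$. The $\eta_t$ are i.i.d. with mean $0$, variance $\nu^2>0$ and $\kappa=\mathbb E\eta_t^4/\nu^4-3<\infty$.
- **(C2)** The $\eta_t$ are Gaussian.

The integers $p\ge0$ and $K>p$ are fixed as $T\to\infty$. Except in Section 5, $a_p$ may be zero. We write
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda,\qquad f(\lambda)=\frac{\nu^2}{|A(e^{i\lambda})|^2},\qquad w(\lambda)=2-2\cos\lambda .$$
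The errors have autocovariances $\gamma(j)=\langle f\cos j\lambda\rangle$, their first differences have spectral density $wf$, and $\sigma^2=f(0)$. Let $\Gamma_k=(\gamma(i-j))_{i,j=1}^k$ and
$$V=4p+2+\frac{8}{A(1)}\sum_{j=1}^pja_j .$$
Under (C2), $V$ is the asymptotic variance of the Yule–Walker estimator of $\log\sigma^2$ computed from the unobserved errors.

## 3 The estimator

### 3.1 Construction of the estimator

Suppose that the data are not constant, and compute
$$\hat d_l=\frac1T\sum_{t=l+2}^T\Delta_1Y_t\,\Delta_1Y_{t-l},\qquad 0\le l<K .$$
The matrices $D_j=(\hat d_{|i-l|})_{i,l=1}^j$ are positive definite. Let $\phi_1,\dots,\phi_{K-1}\in(-1,1)$ be the associated partial autocorrelations, and let $s_j^2=\hat d_0\prod_{i=1}^j(1-\phi_i^2)$ be the prediction variances. Set $\phi_0=-1$, $c_0=0$ and
$$\delta_j=\frac{\hat d_0}{4}\prod_{i=1}^{j-1}\frac{1+\phi_i}{1-\phi_i},\qquad c_j=\delta_1+\dots+\delta_j,\qquad 1\le j\le K .$$

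The statistic $\hat v(j)=\frac12\sum_{i,l=1}^j\hat d_{|i-l|}$ estimates $\frac12\mathbb E(\Delta_j\varepsilon_t)^2=\gamma(0)-\gamma(j)$. A candidate value $c$ for $\gamma(0)$ thus yields candidate autocovariances $c-\hat v(j)$. Let $M_j(c)=(c-\hat v(|i-l|))_{i,l=0}^j$. Let $\pi_j(c)$ be the last coefficient in the Yule–Walker fit of order $j$ to these autocovariances. We define $\hat c$ by
$$\sum_{j=p+1}^K\pi_j(\hat c)=0,\qquad \hat c>c_{K-1}. \tag{3.1}$$
Our estimators $\hat a_K$, $\hat\nu_K^2$ and $\hat\sigma_K^2$ are the parameters of the Yule–Walker fit of order $p$ to $\hat c-\hat v(\cdot)$.

**Proposition 3.1.** *For every non-constant data vector, the following statements hold.*

(i) *$M_j(c)$ is positive definite if and only if $c>c_j$. For $0\le j<K$ and $c>c_j$,*
$$\pi_{j+1}(c)=-\phi_j-\frac{(1-\phi_j)\,\delta_{j+1}}{c-c_j}. \tag{3.2}$$

(ii) *Equation (3.1) is solvable if and only if $\phi_p+\dots+\phi_{K-1}<0$. The solution is then unique and the fitted model is causal.*

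(iii) *If (3.1) is solvable and $p\ge1$, then*
$$\hat\nu_K^2=s_{p-1}^2\,\frac{\hat c-c_p}{\hat c-c_{p-1}},\qquad \hat\sigma_K^2=\frac{(\hat c-c_p)(\hat c-c_{p-1})}{\delta_p}. \tag{3.3}$$

The computation therefore consists of one Durbin–Levinson recursion and one monotone scalar equation. If (3.1) has no solution, we set $\hat\sigma_K^2=\infty$, which corresponds to $\hat c=\infty$ and a fitted unit root.

### 3.2 Theoretical properties of the estimator

**Theorem 3.1.** *If $\rho_T(m)\to0$, then (3.1) is solvable with probability tending to one, and $\hat\sigma_K^2-\sigma^2=O_p(T^{-1/2}+\rho_T(m))$. If $\rho_T(m)=o(T^{-1/2})$, then*
$$\sqrt T(\log\hat\sigma_K^2-\log\sigma^2)\xrightarrow{d}N(0,V_K+\kappa),\qquad \sqrt T(\hat a_K-a)\xrightarrow{d}N(0,\Sigma_K),$$
*where $V_K$ is given by (1.2) and, with $\mathbf 1=(1,\dots,1)^\top$,*
$$\Sigma_K=\nu^2\Gamma_p^{-1}+\frac{\nu^2\sigma^2}{K-p}\,\Gamma_p^{-1}\mathbf 1\mathbf 1^\top\Gamma_p^{-1}.$$

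The loss of precision is of rank one. For $p=1$, we get $\Sigma_K=1-a_1^2+(1+a_1)^2/(K-1)$. Short differences are thus almost free when $a_1$ is near $-1$, and expensive when it is near $1$. The first statement also shows that $\hat\sigma_K^2$ is accurate enough for the multiscale test of KV whenever $\rho_T(m)=o(1/\log T)$.

On the scale of $1/\sigma$, the normal approximation remains valid as a root approaches one. For $p=1$ and $K=2$, this phenomenon goes back to Phillips and Han (2008).

**Proposition 3.2.** *Let $A(z)=(1-\zeta_Tz)A_*(z)$, where $A_*$ is a fixed causal polynomial of degree less than $p$, and $\zeta_T<1$ tends to one at any rate. Keep the law of $\eta_t$ fixed and let $\rho_T(m)=o(T^{-1/2})$. Then $1/\hat\sigma_K=\max\{0,\,1/\sigma+T^{-1/2}N_T\}$, where $N_T$ is asymptotically centred normal with variance*
$$\frac{4A_*(1)^2}{\nu^2(K-p)}=\lim_{T\to\infty}\frac{V_K}{4\sigma^2}.$$

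### 3.3 Relation to the two-step estimator

Let $p\ge1$, $\hat d=(\hat d_1,\dots,\hat d_p)^\top$ and $Q(a)=\hat d_0-2a^\top\hat d+a^\top D_pa$. Denote by $\hat\Gamma^{(r)}$ and $\hat\gamma^{(r)}$ the sample Yule–Walker matrix and vector of $\{\Delta_rY_t\}$. Write $1/A(z)=\sum_i\psi_iz^i$, with $\psi_i=0$ for $i<0$, and $\psi^{(r)}(a)=(\psi_{r-1},\dots,\psi_{r-p})^\top$. Up to end effects in $Q$, the estimators of KV are
$$\tilde a=(\hat\Gamma^{(q)})^{-1}\hat\gamma^{(q)},\qquad \hat a=\frac1{\bar r}\sum_{r=1}^{\bar r}(\hat\Gamma^{(r)})^{-1}\Big\{\hat\gamma^{(r)}+\frac{Q(\tilde a)}2\psi^{(r)}(\tilde a)\Big\},\qquad \hat\nu^2=\frac{Q(\hat a)}2, \tag{3.4}$$
where $\bar r$ is fixed, $q/\log T\to\infty$ and $q/\sqrt T\to0$. For $\bar r=1$, the second step is the map $F(a)=D_p^{-1}\{\hat d+Q(a)e_1/2\}$, where $e_l$ denotes the $l$-th unit vector. Repeating this step makes the pilot superfluous.

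**Proposition 3.3.** *Let $\phi_p<0$. Starting from any $a$ with $Q(a)<2s_{p-1}^2(1-\phi_p)$, for example from $D_p^{-1}\hat d$, the iterates of $F$ converge to $\hat a_{p+1}$. The asymptotic contraction factor is $1+\phi_p$. Moreover,*
$$\hat\nu_{p+1}^2=s_{p-1}^2(1+\phi_p),\qquad \hat\sigma_{p+1}^2=\hat d_0\,\frac{1+\phi_p}{4\phi_p^2}\prod_{j=1}^{p-1}\frac{1+\phi_j}{1-\phi_j}.$$

The limiting model reproduces $\hat d_0,\dots,\hat d_p$ exactly. Apart from centring, it therefore solves the moment equations of Gallagher et al. (2022).

## 4 Lower bounds

We now assume (C2) and fix the parameter $\beta=(\log\nu^2,a)$. Let $\hat\theta$ be any estimator of a smooth scalar function $\theta$ of the parameter. Let $S_T$ be $\sqrt T$ times its error, and let $[x]_M=\max\{-M,\min\{x,M\}\}$. The *asymptotic variance* of $\hat\theta$ in the absence of a trend is
$$W=\lim_{M\to\infty}\limsup_{T\to\infty}\mathbb E_{\beta,0}[S_T]_M^2 .$$
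We call $\hat\theta$ *locally unbiased* if $\limsup_M\limsup_T|\mathbb E_{\beta+h/\sqrt T,\,0}[S_T]_M|=0$ for every $h\in\mathbb R^{p+1}$.

### 4.1 Estimators based on short differences

We call $\hat\theta$ *$K$-local* if, under $\beta$ and $m=0$,
$$S_T=\frac1{\sqrt T}\sum_{t=K+1}^T\Psi(\Delta_1Y_t,\dots,\Delta_KY_t)+o_p(1),$$
where the summands have mean zero and finite variance. The function $\Psi$ is otherwise arbitrary and may depend on $\beta$. The class contains difference-sequence estimators and generalized moment estimators. It also contains non-quadratic procedures, such as the ratio of medians of Chakar et al. (2017).

**Theorem 4.1.** *Every $K$-local, locally unbiased estimator of $\log\sigma^2$ has $W\ge V_K$. For $u\in\mathbb R^p$, every such estimator of $u^\top a$ has $W\ge u^\top\Sigma_Ku$. The estimators of Section 3 attain these bounds. If $1\le K\le p$, no such estimator of $\log\sigma^2$ exists.*

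The proof exhibits a perturbation of $f$ which leaves the joint law of $\Delta_1\varepsilon_t,\dots,\Delta_K\varepsilon_t$ unchanged. A $K$-local estimator must be uncorrelated with the score of this perturbation, and this single constraint produces (1.2).

### 4.2 Arbitrary estimators

From now on, $\theta=\log\sigma^2$. We say that $\hat\theta$ has *sensitivity at most $b$* if, for all $h$ and all $x>0$,
$$\limsup_{M\to\infty}\limsup_{T\to\infty}\ \sup_{m:\ \rho_T(m)\le x/\sqrt T}\big|\mathbb E_{\beta+h/\sqrt T,\,m}[S_T]_M\big|\le bx .$$
In words, the bias is to first order at most $b\rho_T(m)$. This implies local unbiasedness. Let $\mathcal S_j=\{fP:P\text{ a cosine polynomial of degree at most }j\}$ and
$$W^*(b)=\inf\big\{2\langle g^2\rangle:\ g\text{ even},\ |g|\le bwf,\ \langle g\xi\rangle=\xi(0)\text{ for all }\xi\in\mathcal S_p\big\}. \tag{4.1}$$
Let $b_0$ be the infimum of all $b$ for which the constraints can be met.

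**Theorem 4.2.**

(i) *Every estimator with sensitivity at most $b$ has $W\ge W^*(b)$.*

(ii) *For $b>b_0$, the infimum in (4.1) is attained at $g=[\xi]_{bwf}$ for some $\xi\in\mathcal S_p$. Moreover, there are estimators $\check\theta_{K,b}$, not depending on $\beta$, which have sensitivity at most $b$ for all large $K$ and whose asymptotic variances tend to $W^*(b)$ as $K\to\infty$.*

(iii) *As $b\to\infty$,*
$$W^*(b)-V\sim\frac{2\sqrt2}{15\pi}\,\frac{V^{5/2}}{\sigma\sqrt b}.$$

(iv) *The estimator $\log\hat\sigma_K^2$ has sensitivity at most $b_K$, where $b_K\sim VK^2/(12\sigma^2)$ as $K\to\infty$. Hence*
$$\frac{V_K-V}{W^*(b_K)-V}\to\frac{15\pi}{16\sqrt6}\approx1.20 .$$

Near full efficiency, halving the excess variance thus requires four times the sensitivity, whatever method is used. Problem (4.1) is a frequency-domain version of the bounded-influence problem of Hampel (1974), and the clipped form of its solution is obtained by his argument. Unlike in that setting, the estimator need not have an influence function.

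The next result shows what happens at full efficiency.

**Theorem 4.3.** *Let $\hat\theta$ be locally unbiased with $W=V$. Then there are trend functions on $[0,1]$ with Lipschitz constants $o(T^{3/4})$ along which $\sqrt T(\hat\theta-\log\sigma^2)\to\infty$ in probability.*

This applies to any estimator which, for $m=0$, is asymptotically equivalent to the Yule–Walker estimator based on the true errors. By Theorem 3.1, the same trends leave the limit law of $\hat\sigma_K^2$ unchanged.

**Remark 4.1.** The unfavourable trends in Theorems 4.2 and 4.3 oscillate. These theorems concern trends restricted only through their increments. They make no claim about smaller classes, such as straight lines.

## 5 Order selection

Let $p\ge1$ and $a_p\ne0$, and fix a maximal order $P>p$. In their application, KV estimate the innovation variance for each order and apply BIC. In its usual form, this means minimizing
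$$\log\hat\nu^2(k)+\mathrm{pen}_T(k), \tag{5.1}$$
where $\hat\nu^2(k)$ belongs to the fit of order $k$. We assume only that $\mathrm{pen}_T(k)=o(T^{-1/2})$, which covers BIC, AIC, AICC and FPE.

These penalties are designed for variance estimates that differ by $O_p(1/T)$ between correct models. Difference-based fits do not minimize $Q$, and their variance estimates differ by terms of order $T^{-1/2}$.

**Theorem 5.1.** *Let $m$ be a fixed Lipschitz function.*

(i) *Consider the estimator (3.4) with any fixed $\bar r$. For Lebesgue-almost every causal $a$ and all $p\le k<k'\le P$, the probability that (5.1) prefers $k'$ to $k$ tends to $1/2$. In particular, the true order is selected with probability at most $1/2+o(1)$.*

(ii) *Fit order $k$ as in Section 3.1 with $K=k+1$. Then the minimizer of (5.1) over $\{p,\dots,P\}$ is asymptotically uniform on this set. If $a_p>0$, then (5.1) prefers $p-1$ to $p$ with probability tending to one.*

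(iii) *Fix $K\ge P+2$. Let $\hat c(k)$ solve (3.1) with $k$ in place of $p$, and set $C_k=T\sum_{j=k+1}^K\pi_j(\hat c(k))^2$, with $C_k=\infty$ if there is no solution. Then $C_k\xrightarrow{d}\chi^2_{K-k-1}$ for $p\le k\le P$. The minimizer of $C_k+k\log T$ over $0\le k\le P$ is consistent for $p$.*

In (i) and (ii), the penalty plays no asymptotic role among the orders $k\ge p$. Agreement between several criteria of the form (5.1) is therefore no evidence against overfitting.

## 6 Application

For the Central England temperature series, KV report the AR(2) coefficients $0.167$ and $0.178$. The following values are obtained by inserting these coefficients into (1.2); they are not simulation results.

| $K$ | 3 | 7 | 12 | 27 | $\infty$ |
|---|---|---|---|---|---|
| $V_K$ | 83.5 | 29.8 | 23.1 | 19.1 | 16.4 |

The minimal choice $K=3$ multiplies the variance by about five. The second step of KV, with $\bar r=10$, involves lags up to $12$. Used optimally, these lags remove nine tenths of the excess without any pilot.

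# Supplement

## S.1 Proofs of the results from Section 3

The symbol $C$ denotes a constant that may change from line to line.

### Auxiliary results

Write $z=e^{i\lambda}$, $A=A(z)$ and $\alpha(\lambda)=-2\arg A(z)$. The function $\alpha$ is smooth, odd and periodic, with $\alpha'(0)=2\sum_jja_j/A(1)$. Define
$$\chi_j=\cos(j\lambda+\alpha)=\mathrm{Re}\,\frac{z^j\bar A}{A},\qquad k_j=\frac{\sin\{(j+\frac12)\lambda+\alpha\}}{\sin(\lambda/2)},\qquad \bar\chi=\frac1{K-p}\sum_{j=p+1}^K\chi_j .$$
The next lemma is a version of classical formulas for Bernstein–Szegő weights (Szegő, 1939).

**Lemma S.1.**

(a) *For $j\ge p$, the functions $1$ and $2\mathrm{Re}(z^l/A)$, $1\le l\le j$, form a basis of $\mathcal S_j$ with Gram matrix $\mathrm{diag}(1,2\Gamma_j/\nu^2)$. They are the derivatives of $\log f$ with respect to $\log\nu^2,a_1,\dots,a_j$.*

(b) *For $j>p$, we have $\chi_j\in\mathcal S_j$, $\langle\chi_j\rangle=0$, $\langle\chi_j^2\rangle=\frac12$ and $\langle\chi_j\,2\mathrm{Re}(z^l/A)\rangle=1(l=j)$ for $1\le l\le j$. In particular, $\chi_j\perp\mathcal S_{j-1}$.*

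(c) *For $j\ge p$, we have $k_j\in\mathcal S_j$, $k_{j+1}-k_j=2\chi_{j+1}$ and $\langle k_j\xi\rangle=\xi(0)$ for all $\xi\in\mathcal S_j$. Moreover, $\langle k_p^2\rangle=k_p(0)=V/2$.*

*Proof.* The inclusions in (a) and (b) follow on multiplying by $|A|^2$. The inner products follow from $2\,\mathrm{Re}\,x\,\mathrm{Re}\,y=\mathrm{Re}(xy)+\mathrm{Re}(x\bar y)$ and the mean value property of analytic functions. Here we use that $z^j\bar A$ is a polynomial vanishing at the origin when $j>p$. For example,
$$\langle\chi_j\,2\mathrm{Re}(z^l/A)\rangle=\mathrm{Re}\langle z^{j+l}\bar A/A^2\rangle+\mathrm{Re}\langle z^{j-l}/A\rangle=1(l=j).$$

For (c), the function $|A|^2k_j=(z^{j+1}\bar A^2-z^{-j}A^2)/(z-1)$ is an even trigonometric polynomial of degree at most $j$. The recursion is the addition formula for sines. By (b), $\langle k_j\xi\rangle=\langle k_n\xi\rangle$ for $\xi\in\mathcal S_j$ and all $n>j$. Now $k_n$ is the Dirichlet kernel times $\cos\alpha$, plus $\cos\{(n+\frac12)\lambda\}$ times a fixed bounded function. Hence $\langle k_n\xi\rangle\to\xi(0)$. Finally, $k_p(0)=2p+1+2\alpha'(0)$. ∎

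Let $I(\lambda)=T^{-1}|\sum_{t=2}^T\Delta_1Y_t\,e^{it\lambda}|^2$, so that $\hat d_l=\langle I\cos l\lambda\rangle$. Define $I_m$ in the same way from $m$, and note that $\langle I_m\rangle=\rho_T(m)$.

**Lemma S.2.** *Let $\Delta_1\varepsilon_t=\sum_i\omega_{T,i}\,\eta_{t-i}/\nu$, where the law of $\eta_t/\nu$ is fixed, $\|\omega_T\|_1\le C$ and $\omega_T\to\omega$ in $\ell^2$. Let $F_T$ and $F_\infty$ be the spectral densities belonging to $\omega_T$ and $\omega$. If $\rho_T(m)\to0$, then for every cosine polynomial $G$,*
$$\sqrt T\langle G(I-F_T-I_m)\rangle\xrightarrow{d}N\big(0,\ 2\langle G^2F_\infty^2\rangle+\kappa\langle GF_\infty\rangle^2\big).$$

*Proof.* For $m=0$ and $\omega_T=\omega$, this is the central limit theorem for sample autocovariances (Brockwell and Davis, 1991, Section 7.3). The cross terms between trend and noise in $\hat d_l$ are centred and have variance at most $C\rho_T(m)/T$. The noise part of $\hat d_l$ has bias $O(1/T)$.

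It remains to replace $\omega_T$ by $\omega$. If $X$ and $X'$ are linear processes with filters $\omega'$ and $\omega''$, then $\sum_tX_tX'_{t-l}$ is a quadratic form in the innovations. Its Frobenius norm is at most $\sqrt T\|\omega'\|_1\|\omega''\|_2$, so its variance is at most $CT\|\omega'\|_1^2\|\omega''\|_2^2$. Taking $\omega''=\omega_T-\omega$ shows that the replacement changes the centred sample autocovariances by $o_p(T^{-1/2})$. ∎

### Proof of Proposition 3.1

Regard $M_K(c)$ as a bilinear form on variables $X_0,\dots,X_K$, and put $U_i=X_i-X_{i-1}$. The variables $U_1,\dots,U_j$ have Gram matrix $D_j$, and the products of the $X_i$ with the $U_l$ do not depend on $c$. Taking a Schur complement, we find constants $c_j'$ such that
$$\det M_j(c)=(c-c_j')\det D_j \tag{S.1}$$
and such that $M_j(c)$ is positive definite exactly for $c>c'_j$. Here $\det D_0=1$. Directly, $c_0'=0$, $c_1'=\hat d_0/4=c_1$ and $\pi_1(c)=1-\hat d_0/(2c)$. This is (3.2) for $j=0$.

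Let $1\le j<K$ and suppose that $c_i'=c_i$ for $i\le j$. Take $c$ so large that $M_K(c)$ is a covariance matrix. Then $\pi_{j+1}(c)$ is the partial correlation of $-U_1$ and $U_{j+1}$ given $U_2,\dots,U_j$ and $X_1$.

First project out $U_2,\dots,U_j$. The residuals of $-U_1$ and $U_{j+1}$ have correlation $-\phi_j$. The variables $X_1$ and $X_j$ have a common residual $X'$ with variance $c-c_{j-1}$. By the symmetry $X_i\leftrightarrow X_{j+1-i}$, the residual $X'$ has the same correlation with each of the other two. Projecting out either of them reduces its variance to $c-c_j$. The squared correlation is therefore $y=\delta_j/(c-c_{j-1})$, and
$$\pi_{j+1}(c)=\frac{-\phi_j-y}{1-y}=-\phi_j-\frac{(1+\phi_j)\delta_j}{c-c_j}.$$
This is (3.2). Both sides are rational in $c$, so it holds for all $c>c_j$. The matrix $M_{j+1}(c)$ is positive definite if and only if $c>c_j$ and $|\pi_{j+1}(c)|<1$. By (3.2), this means $c>c_{j+1}$, which proves (i) by induction.

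On $(c_{K-1},\infty)$, the sum in (3.1) increases strictly from $-\infty$ to $-\sum_{j=p}^{K-1}\phi_j$. Any solution exceeds $c_p$, so $M_p(\hat c)$ is positive definite and its Yule–Walker fit is causal. This proves (ii).

The innovation variance of the fit is $\nu^2(c)=\det M_p(c)/\det M_{p-1}(c)$, and (S.1) gives the first formula in (3.3). Since $\nu^2(c)$ is the minimum over $a$ of the quadratic form of $M_p(c)$ at $(1,-a^\top)^\top$, its derivative in $c$ is the fitted value of $A(1)^2$. Thus $\sigma^2(c)=1/(\log\nu^2)'(c)$, which is the second formula. ∎

### Proof of Theorem 3.1

Suppose that a smooth function of $\gamma(0),\dots,\gamma(K)$ has differential $\sum_jx_j\,d\gamma(j)$ at the true value. We call $g=f\sum_jx_j\cos j\lambda$ its *gradient*. A perturbation $df=f\xi$ changes the function by $\langle g\xi\rangle$. Adding the same amount $dc$ to all autocovariances changes it by $g(0)\,dc/\sigma^2$.

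The Yule–Walker version of $\theta(\beta)$ depends only on $\gamma(0),\dots,\gamma(p)$ and is exact on the AR($p$) family. Its gradient is therefore the unique $g_\infty\in\mathcal S_p$ with
$$\langle g_\infty\xi_h\rangle=h^\top\nabla\theta\quad\text{for all }\ \xi_h=h^\top\nabla_\beta\log f .$$
By Lemma S.1, $g_\infty=k_p$ for $\log\sigma^2$ and $g_\infty=1$ for $\log\nu^2$. For the vector $a$, it is $g_\infty=\nu^2\Gamma_p^{-1}(\mathrm{Re}(z^l/A))_{l=1}^p$. The same argument on the AR($j$) family shows that the partial autocorrelation at lag $j>p$ has gradient $\chi_j$.

Our estimator applies the Yule–Walker map after adding a constant chosen according to (3.1). At the true autocovariances, this constant is zero. Since $\bar\chi(0)=1$, the implicit function theorem shows that the estimator is defined and smooth near these autocovariances, with $dc=-\sigma^2\langle\bar\chi\xi\rangle$. Its gradient is thus
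$$g_K=g_\infty-g_\infty(0)\,\bar\chi . \tag{S.2}$$
As $g_K\in\mathcal S_K$ and $g_K(0)=0$, we can write $g_K=G_Kwf$ with a cosine polynomial $G_K$ of degree less than $K$. Lemma S.2 gives $\hat d_l-\langle wf\cos l\lambda\rangle=O_p(T^{-1/2}+\rho_T(m))$, and hence
$$\hat\theta-\theta=\langle G_K(I-wf-I_m)\rangle+\langle G_KI_m\rangle+o_p(T^{-1/2}+\rho_T(m)). \tag{S.3}$$
The second term is at most $\|G_K\|_\infty\rho_T(m)$ in absolute value. After multiplication by $\sqrt T$, the first is asymptotically centred normal with variance
$$2\langle g_K^2\rangle+\kappa\langle g_K\rangle^2=2\langle g_\infty^2\rangle+\frac{g_\infty(0)^2}{K-p}+\kappa\langle g_\infty\rangle^2 ,$$
where we used Lemma S.1(b). Inserting the above expressions for $g_\infty$ gives $V_K+\kappa$ and $\Sigma_K$. ∎

Lemma S.2 allows varying filters, and the estimator is exact on the whole AR($p$) family. Hence (S.3) and its normal limit also hold under $\beta+h/\sqrt T$, with $f$ and $\theta$ evaluated there. Consequently, the estimator is $K$-local and locally unbiased, and its sensitivity is at most $\|G_K\|_\infty$.

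### Proof of Proposition 3.2

With $y=1/c$, equations (3.1) and (3.3) become
$$\sum_{j=p}^{K-1}\Big\{\phi_j+\frac{(1-\phi_j)\delta_{j+1}\,y}{1-c_jy}\Big\}=0,\qquad \frac1{\hat\sigma_K}=\Lambda:=y\Big\{\frac{\delta_p}{(1-c_py)(1-c_{p-1}y)}\Big\}^{1/2}.$$
Let $d^*$ be the autocovariance vector of the AR($p-1$) process with polynomial $A_*$ and innovations $\eta_t$. At $d^*$, we have $\phi_j=0$ for $j\ge p$. The Durbin–Levinson identities $\nu^2=d_0^*\prod_{i=1}^{p-1}(1-\phi_i^2)$ and $A_*(1)=\prod_{i=1}^{p-1}(1-\phi_i)$ give $\delta_j=\nu^2/\{4A_*(1)^2\}$ for $j\ge p$.

Near $d^*$, the first equation thus has a smooth solution $y$, which is positive exactly when $\sum_{j=p}^{K-1}\phi_j<0$. Hence $1/\hat\sigma_K=\max\{0,\Lambda\}$ there, and at $d^*$,
$$d\Lambda=-\frac{1}{\sqrt{\delta_p}\,(K-p)}\sum_{j=p}^{K-1}d\phi_j .$$
At the true autocovariances of $\Delta_1\varepsilon_t$, the function $\Lambda$ equals $1/\sigma$.

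The filter $(1-z)/(1-\zeta_Tz)$ is bounded in $\ell^1$ and tends to $1$ in $\ell^2$, so Lemma S.2 applies. The sample partial autocorrelations of an autoregression beyond its order, multiplied by $\sqrt T$, are asymptotically independent standard normal. The delta method therefore gives the variance $1/\{\delta_p(K-p)\}$. Its second form follows from $V\sim8/(1-\zeta_T)$. ∎

### Proof of Proposition 3.3

For $K=p+1$, equation (3.2) gives
$$\hat c-c_p=-(1+\phi_p)\delta_p/\phi_p,\qquad \hat c-c_{p-1}=-\delta_p/\phi_p. \tag{S.4}$$
The two formulas now follow from (3.3). Since $\pi_{p+1}(\hat c)=0$, the fitted model has autocovariances $\hat c-\hat v(j)$ for all $j\le p+1$. Its first differences therefore have autocovariances $\hat d_0,\dots,\hat d_p$. They satisfy the autoregression with noise $\eta_t-\eta_{t-1}$, which yields $D_p\hat a_{p+1}=\hat d+\hat\nu_{p+1}^2e_1$.

Let $a^{(n)}$ be the iterates and $x_n=Q(a^{(n)})/(2s_{p-1}^2)$. We have $\min Q=s_{p-1}^2(1-\phi_p^2)$ and $e_1^\top D_p^{-1}e_1=s_{p-1}^{-2}$. Hence
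$$x_{n+1}=(1-\phi_p^2+x_n^2)/2 .$$
This map is increasing and convex on $[0,\infty)$, with fixed points $1\pm\phi_p$. The smaller one, $1+\phi_p$, attracts $[0,1-\phi_p)$, and the derivative there is $1+\phi_p$. The claim follows from $a^{(n+1)}=D_p^{-1}(\hat d+s_{p-1}^2x_ne_1)$. ∎

## S.2 Proofs of the results from Section 4

### Auxiliary results

Let $\mathcal X$ be the linear span of the functions $f\cos j\lambda$ and $f^{-1}\cos j\lambda$, $j\ge0$. For $\xi\in\mathcal X$, let $\sqrt TZ_T(\xi)$ be the derivative at $t=0$ of the Gaussian log-likelihood for the spectral density $f(1+t\xi)$.

We use the following standard facts (see Davies, 1973). Under $f$, the score has the form $Z_T(\xi)=(2\sqrt T)^{-1}\sum_{i\le T}\mu_i(N_i^2-1)$ with independent standard normal $N_i$. Here $|\mu_i|\le\|\xi\|_\infty$ and $T^{-1}\sum_i\mu_i^2\to\langle\xi^2\rangle$. Thus $Z_T(\xi)$ is bounded in $L^4$ and asymptotically $N(0,\langle\xi^2\rangle/2)$. If $\xi_T\to\xi$ uniformly, the log-likelihood ratio of $f(1+\xi_T/\sqrt T)$ to $f$ is $Z_T(\xi)-\langle\xi^2\rangle/4+o_p(1)$.

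**Lemma S.3.** *Let $\hat\theta$ be locally unbiased with $W<\infty$. Every subsequence has a further subsequence along which $S_T$ and the $Z_T(\xi)$, $\xi\in\mathcal X$, converge jointly in law under $f$ to limits $S$ and $Z(\xi)$. We have $\mathbb ES=0$ and $\mathbb ES^2\le W$. There is an even function $g$ such that*
$$\mathbb E[SZ(\xi)]=\langle g\xi\rangle\ \text{ on }\mathcal X,\qquad 2\langle g^2\rangle\le W,\qquad g-g_\infty\perp\mathcal S_p .$$

*Proof.* Since $W<\infty$, the sequence $S_T$ is tight. A diagonal argument gives the subsequence, and monotone convergence gives $\mathbb ES^2\le W$. As $|\mathbb E[SZ(\xi)]|^2\le W\langle\xi^2\rangle/2$, the Riesz representation theorem provides $g$.

Put $L_t(\xi)=\exp\{tZ(\xi)-t^2\langle\xi^2\rangle/4\}$. By Le Cam's third lemma, the limit law of $S_T$ under $\beta+th/\sqrt T$ is that of $S-th^\top\nabla\theta$ under the density $L_t(\xi_h)$. Local unbiasedness and dominated convergence yield $\mathbb E[SL_t(\xi_h)]=th^\top\nabla\theta$. Taking $t=0$ gives $\mathbb ES=0$. Since $(L_t(\xi)-1)/t\to Z(\xi)$ in $L^2$, differentiation gives $\langle g\xi_h\rangle=\langle g_\infty\xi_h\rangle$. ∎

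### Proof of Theorem 4.1

Let $S_T'$ be the normalized sum in the definition of $K$-locality. For Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). The correlations of the summands therefore decay geometrically. Thus $S_T'$ is bounded in $L^2$ and $W<\infty$.

By Lemma S.1(c), $\langle fk_K(1-\cos j\lambda)\rangle=0$ for $j\le K$. For small $|t|$, replacing $f$ by $f(1+tk_K)$ thus leaves $\gamma(0)-\gamma(j)$ unchanged for $j\le K$. It therefore leaves the law of each summand unchanged, and $S_T'$ remains centred. Differentiation in $t$ gives $\mathbb E[S_T'Z_T(k_K)]=0$. These products are bounded in $L^{4/3}$, so the function $g$ of Lemma S.3 satisfies $\langle gk_K\rangle=0$.

The function $g_K$ from (S.2) satisfies the same constraints as $g$, since $g_K-g_\infty\perp\mathcal S_p$ and $\langle g_Kk_K\rangle=g_K(0)=0$. It lies in $\mathcal S_p+\mathbb Rk_K$, because $\bar\chi=(k_K-k_p)/\{2(K-p)\}$. Hence $g_K$ is the orthogonal projection of $g$ on this space, and $W\ge2\langle g^2\rangle\ge2\langle g_K^2\rangle$. Attainment was shown after the proof of Theorem 3.1.

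If $K\le p$, the estimator is also $p$-local, so that $\langle gk_p\rangle=0$. For $\theta=\log\sigma^2$, this contradicts $\langle gk_p\rangle=V/2>0$. ∎

### Proof of Theorem 4.2

*Part (i).* We may assume that $W<\infty$. Take $g$ from Lemma S.3. Let $u\ge0$ be a cosine polynomial and $t>0$. Draw $m$, independently of the errors, from the centred stationary Gaussian process with spectral density $tu/\sqrt T$. The data then have spectral density $f+tu/\sqrt T$, and $\sqrt T\rho_T(m)\to t\langle wu\rangle$ in probability.

Average the sensitivity bound over $m$, for any $x>t\langle wu\rangle$. The event $\sqrt T\rho_T(m)>x$ is negligible because $[S_T]_M$ is bounded. Le Cam's third lemma then gives $|\mathbb E[SL_t(u/f)]|\le bt\langle wu\rangle$. Dividing by $t$ and letting $t\downarrow0$, we obtain
$$|\langle gu/f\rangle|\le b\langle wu\rangle .$$
The admissible $u$ are uniformly dense in the non-negative even continuous functions. Hence $|g|\le bwf$ almost everywhere. So $g$ is feasible in (4.1), and $W\ge2\langle g^2\rangle\ge W^*(b)$.

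*Part (ii).* Let $g^\circ$ be feasible for some $b^\circ<b$. Put $H(\lambda,x)=\int_0^x[y]_{bwf(\lambda)}\,dy$, and consider the convex differentiable function $\xi\mapsto\langle H(\cdot,\xi)\rangle-\xi(0)$ on $\mathcal S_p$. It is coercive, because $H\ge bwf|x|-C$ and $\xi(0)=\langle g^\circ\xi\rangle\le b^\circ\langle wf|\xi|\rangle$. At a minimizer $\xi^*$, the first-order conditions say that $g^*=[\xi^*]_{bwf}$ is feasible. Every feasible $g$ satisfies
$$\langle g^2\rangle=\langle(g-\xi^*)^2\rangle+2\xi^*(0)-\langle(\xi^*)^2\rangle .$$
Since $g^*$ minimizes $(g-\xi^*)^2$ pointwise, it is optimal.

Now restrict (4.1) to functions $g=Gwf$, where $G$ is a cosine polynomial of degree less than $K$. Call the minimizer $G_\beta$, with $G_\beta=0$ if there is no feasible point. The equality constraints are non-singular on polynomials $G$ of degree at most $p$, as is seen by taking $\xi=fG$.

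For $0<\epsilon<1$, the function $\{(1-\epsilon)g^*+\epsilon g^\circ\}/(wf)$ has supremum norm less than $b$. Its Fejér means obey the same bound and converge in $L^2$. Adding polynomials of degree at most $p$ that tend to zero restores the equality constraints. The restricted problem therefore has a feasible point with $\|G\|_\infty<b$ for large $K$, and its value tends to $W^*(b)$.

For such $K$, strict feasibility, full rank of the equality constraints and strict convexity make $G_\beta$ continuous at $\beta$. Let $\hat\beta$ be the estimator of Section 3, and set
$$\check\theta_{K,b}=\theta(\hat\beta)+\langle G_{\hat\beta}(I-wf_{\hat\beta})\rangle .$$
Suppose that the true parameter is $\beta_T=\beta+h/\sqrt T$ and that $\rho_T(m)=O(T^{-1/2})$. Then $\hat\beta-\beta_T=O_p(T^{-1/2})$. The equality constraints cancel the terms linear in $\hat\beta-\beta_T$, so that
$$\check\theta_{K,b}-\theta(\beta_T)=\langle G_\beta(I-wf_{\beta_T})\rangle+o_p(T^{-1/2}).$$
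By Lemma S.2, the asymptotic variance is $2\langle(G_\beta wf)^2\rangle$ and the sensitivity is at most $\|G_\beta\|_\infty\le b$.

*Part (iii).* Every feasible $g$ has $g-k_p\perp\mathcal S_p$. Hence
$$2\langle g^2\rangle-V=2\langle(g-k_p)^2\rangle\ge2\langle(|k_p|-bwf)_+^2\rangle .$$
Put $\lambda_b=\{V/(2b\sigma^2)\}^{1/2}$. The last integrand vanishes for $|\lambda|>C\lambda_b$. Substituting $\lambda=\lambda_bx$, we find
$$2\langle(|k_p|-bwf)_+^2\rangle\sim\frac{V^2\lambda_b}{4\pi}\int_{-1}^1(1-x^2)^2dx=\frac{4V^2\lambda_b}{15\pi},$$
which is the claimed expression.

Conversely, $[k_p]_{bwf}$ violates the equality constraints by $O(b^{-1/2})$. They can be restored by adding $\xi\,1(|\lambda|\ge\pi/2)$, with $\xi\in\mathcal S_p$ and $\|\xi\|_\infty=O(b^{-1/2})$. For large $b$, the resulting function is feasible, and the correction adds only $O(1/b)$ to $\langle(g-k_p)^2\rangle$.

*Part (iv).* Take $b_K=\|G_K\|_\infty=\sup|g_K|/(wf)$. By (S.2),
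$$g_K=k_p-k_p(0)+\frac{V}{2(K-p)}\sum_{j=p+1}^K\{1-\cos(j\lambda+\alpha)\}.$$
Since $|k_p-k_p(0)|\le C\lambda^2$ and $|\alpha|\le C|\lambda|$, we have, uniformly in $\lambda$,
$$|g_K(\lambda)|\le\min\{C,\ (1+C/K)VK^2\lambda^2/12\}.$$
Moreover, $\lim_{\lambda\to0}g_K(\lambda)/\lambda^2=VK^2/12+O(K)$. As $wf\sim\sigma^2\lambda^2$ at zero and $wf>0$ elsewhere, it follows that $b_K\sim VK^2/(12\sigma^2)$. The ratio now follows from (iii) and (1.2). ∎

### Proof of Theorem 4.3

In Lemma S.3, we have $\mathbb E\{S-2Z(k_p)\}^2\le V-4\langle k_p^2\rangle+2\langle k_p^2\rangle=0$. Thus $S_T=2Z_T(k_p)+o_p(1)$ under $f$. Fix $L\in\mathbb N$ and consider the random trend
$$m_t=(TL)^{-1/4}\sum_{j=0}^{L-1}X_{t-j},$$
where the $X_t$ are i.i.d. and independent of the errors.

First let the $X_t$ be standard normal. The data then have spectral density $f+u_L/\sqrt T$, with $u_L=L^{-1/2}|\sum_{j<L}z^j|^2$. By Le Cam's third lemma, $S_T\xrightarrow{d}N(\mu_L,V)$, where $\mu_L=\langle k_pu_L/f\rangle$. By Fejér's theorem, $\mu_L\sim\sqrt L\,V/(2\sigma^2)$ as $L\to\infty$.

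Next we replace the $X_t$ by random signs, matching moments as in Wang et al. (2008). Choose $\tau>0$ with $\tau^2u_L\le f$. The data can be generated by applying the filter $L^{-1/4}\sum_{j<L}z^j$ to the $T+L-1$ variables $T^{-1/4}X_t+\tau N_t$, with independent standard normal $N_t$, and adding an independent Gaussian process.

Put $x=T^{-1/4}/\tau$. The law of $xX_t+N_t$ has density $\sum_nx^n\,\mathbb E[X_t^n]\,He_n/n!$ with respect to $N(0,1)$, where $He_n$ are the Hermite polynomials. The two choices of $X_t$ share their first three moments, and the density is bounded below in the Gaussian case. The $\chi^2$-divergence of the sign version from the Gaussian version is therefore $O(x^8)=O(T^{-2})$. Hence the total variation distance between the two laws of the data tends to zero.

For every $L$ and $T$, choose deterministic signs for which $\mathbb P(S_T>\mu_L/2)$ is at least its average over all signs. Then let $L=L_T\to\infty$ sufficiently slowly. Along the resulting trends, $S_T\to\infty$ in probability. Since $|m_t-m_{t-1}|\le2(TL_T)^{-1/4}$, linear interpolation gives functions on $[0,1]$ with Lipschitz constant at most $2T^{3/4}L_T^{-1/4}$. ∎

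## S.3 Proof of the result from Section 5

### Proof of Theorem 5.1

*Part (i).* For an order $k\ge p$, pad $a$ with zeros and denote the estimators (3.4) by $\tilde a(k)$ and $\hat a(k)$.

*Step 1.* Put $R_j=(\nu^2\sqrt T)^{-1}\sum_{t=1}^T\eta_t\eta_{t-j}$ for $j\ge1$. These variables are orthonormal. By the martingale central limit theorem, any finite family of them with distinct indices of the form $j$ or $q+j$, for fixed $j$, is asymptotically standard normal.

We have $\hat\Gamma^{(q)}\to2\Gamma_k$ in probability. The $l$-th entry of $\hat\gamma^{(q)}-\hat\Gamma^{(q)}a$ is
$$\frac1T\sum_{t=1}^T(\eta_t-\eta_{t-q})(\varepsilon_{t-l}-\varepsilon_{t-q-l})+O_p(q/T),$$
where the remainder contains the trend and the end effects. Insert $\varepsilon_t=\sum_i\psi_i\eta_{t-i}$. The $\psi_i$ decay geometrically and $q/\log T\to\infty$, so the terms with $i\ge q/2$ are negligible. Hence
$$\sqrt T(\tilde a(k)-a)=\nu^2\Gamma_k^{-1}\Big(\sum_{0\le i<q/2}\psi_i\Big\{R_{l+i}-\frac{R_{q+l+i}+R_{q-l-i}}2\Big\}\Big)_{l=1}^k+o_p(1).$$
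Jointly in $k$, the terms with lags near $q$ converge in law to $\Gamma_k^{-1}(X_1,\dots,X_k)^\top$, where $X\sim N(0,\nu^2\Gamma_P/2)$. The vector $X$ is independent of the limits of all fixed-lag terms.

*Step 2.* The estimator $\hat a(k)$ is a smooth function of the pilot and of sample autocovariances at fixed lags. It equals $a$ at the true values. Thus the $\sqrt T(\hat a_1(k)-a_1)$ are jointly asymptotically centred normal. The part of the limit that depends on $X$ is $J_k^\top\Gamma_k^{-1}(X_1,\dots,X_k)^\top$, where $J_k$ is the derivative of $\hat a_1(k)$ with respect to the pilot.

At the true autocovariances, $Q(a)=2\nu^2$ and $\nabla Q(a)=2\nu^2e_1$. Consequently,
$$\log\hat\nu^2(k')-\log\hat\nu^2(k)=\hat a_1(k')-\hat a_1(k)+o_p(T^{-1/2}).$$
It remains to show that the normal limit of $\sqrt T$ times this difference is non-degenerate. If it were degenerate, $\Gamma_{k'}^{-1}J_{k'}$ would equal $\Gamma_k^{-1}J_k$ padded with zeros. Multiplication by $\Gamma_{k'}$ would then show that the first entries $J_{k',1}$ and $J_{k,1}$ coincide.

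*Step 3.* With $\Gamma^{(r)}$ denoting the limit of $\hat\Gamma^{(r)}$,
$$J_{k,1}=\frac1{\bar r}\sum_{r=1}^{\bar r}\nu^2e_1^\top(\Gamma^{(r)})^{-1}\Big\{\psi^{(r)}+\frac{\partial\psi^{(r)}}{\partial a_1}\Big\}.$$
This is a rational function of $a_1,\dots,a_p$. At $a=0$, the vector in braces is $e_r+e_{r-1}$, where unit vectors with an index outside $\{1,\dots,k\}$ are zero. The matrix $\Gamma^{(r)}/\nu^2$ has entries $2$ on the diagonal, $-1$ at distance $r$ and $0$ elsewhere. The $(1,l)$ entry of its inverse vanishes unless $l\equiv1\pmod r$. For $l=1$, it equals $n/(n+1)$ with $n=\lceil k/r\rceil$. Hence, at $a=0$,
$$\bar rJ_{k,1}=\frac k{k+1}+1(\bar r\ge2)\frac{\lceil k/2\rceil}{\lceil k/2\rceil+1},$$
which is strictly increasing in $k$. So $J_{k',1}-J_{k,1}$ is a non-zero rational function and vanishes only on a null set.

*Part (ii).* For $k\ge p$, apply (S.2) with order $k$ and $K=k+1$. The gradient of $\log\hat\nu^2(k)$ is $1-\chi_{k+1}$. By Lemmas S.1 and S.2, the variables $\sqrt T\log(\hat\nu^2(k)/\nu^2)$ converge jointly to a common term plus independent standard normal variables. Their minimizer is therefore asymptotically uniform.

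At the true autocovariances, (3.2) and (S.4) give
$$1+a_p=1+\pi_p(\gamma(0))=(1-\phi_{p-1})(1+\phi_p),\qquad \phi_p<0 .$$
If $a_p>0$, then $\phi_{p-1}<0$, so the fit of order $p-1$ exists with probability tending to one. By Proposition 3.3, or directly if $p=1$, its innovation variance converges to
$$\frac{s_{p-1}^2}{1-\phi_{p-1}}=\frac{\nu^2}{1+a_p}<\nu^2 .$$

*Part (iii).* For $k\ge p$, the gradient of $\pi_j(\hat c(k))$ is $\chi_j-(K-k)^{-1}\sum_{i=k+1}^K\chi_i$. Hence $C_k$ converges in law to the centred sum of squares of $K-k$ independent standard normal variables.

For $k<p$, we have $C_k/T\ge\inf_{c>c_{K-1}}\{\pi_p(c)^2+\pi_K(c)^2\}$. At the true autocovariances, $\pi_K$ is strictly increasing and vanishes at $\gamma(0)$, while $\pi_p(\gamma(0))=a_p\ne0$. Choose a small interval around $\gamma(0)$. With probability tending to one, the sample version of $|\pi_p|$ is bounded away from zero inside it. By monotonicity, the same holds for $|\pi_K|$ outside it. Thus $C_k/T$ is bounded away from zero with probability tending to one. Since $C_k=O_p(1)$ for $k\ge p$, consistency follows. ∎
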